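\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cO}{\mathcal O}
\newcommand{\Id}{\mathrm I}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inner}[2]{\left\langle #1,#2\right\rangle}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Proj}{Proj}

\title{A Note on Target-Independent Mirror Maps:\\
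on a Typical Convex Body, $L$-Smoothness Leaves Exactly One Moment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The convergence theory of Mirrored Stein Variational Gradient Descent (MSVGD) asks that the mirrored distribution $\nabla\Psi_\#\pi\propto\exp(-V)$ be smooth and have light tails. We study how much of this can be provided by a mirror map that depends only on the domain. On every convex body, a smoothed projection gives a strongly convex mirror function for which every target with a $C^2$ potential has a bounded $\nabla^2V$ and a finite first mirrored moment. For $d\ge2$ this is optimal. On a Baire-typical convex body, a mirror map that bounds $\nabla^2V$ for just two targets, the uniform law and one exponential tilt, leaves no finite moment of order above one. Under $(L_0,L_1)$-smoothness it leaves none of order above three. On explicit polytopes with fewer than $4d$ facets, the first moment is also the threshold between polynomial and exponential condition numbers for $L$-smooth potentials. Finally, light tails are not needed for convergence. With our mirror map evaluated exactly, a Mat\'ern kernel and an i.i.d.\ start of finite relative entropy, $N$ steps of $N$-particle MSVGD have expected time-averaged Wasserstein error $\cO(1/\log N)$ on every convex body.
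\end{abstract}

\section{Introduction}

Consider the constrained sampling problem
\begin{equation}
\theta\sim\pi\propto\exp(-F),\qquad \theta\in\Omega,
\end{equation}
where $\Omega\subset\R^d$ is a convex body. A diffeomorphism $T$ from $\R^d$ onto the interior of $\Omega$ replaces it by the unconstrained problem
\begin{equation}\label{eq:V}
x\sim\bar\pi=\exp(-V),\qquad V=F\circ T-\log|\det JT|+\text{const}.
\end{equation}
Mirror methods take $T=(\nabla\Psi)^{-1}$ for a convex function $\Psi$. Running the Langevin algorithm on $\bar\pi$ gives mirrored Langevin dynamics \cite{hsieh}. Running Stein Variational Gradient Descent (SVGD) \cite{liuwang} on $\bar\pi$ gives MSVGD \cite{shi}.

The guarantees for these methods are stated in terms of $\bar\pi$. Sun and Richt\'arik \cite{source}, whose note is our starting point, widen the scope of MSVGD by relaxing $L$-smoothness of $V$ to $(L_0,L_1)$-smoothness. They combine it with polynomial growth of $\nabla V$ and with an exponential moment or a transport inequality for $\bar\pi$. A user, however, is given $\Omega$ and $F$, and has to find $\Psi$. On the simplex the entropy works for all smooth $F$ at once. In optimization, every convex body has a self-concordant barrier that serves all linear objectives \cite{nn}. This suggests the following question.
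\begin{quote}
\emph{Does every convex body have a mirror function under which all smooth targets become smooth and light-tailed? If not, which tails are compatible with smoothness?}
\end{quote}
We show that the answer to the first question is no, even for $(L_0,L_1)$-smoothness. For $L$-smoothness we find the exact moment threshold.

\subsection{Related work}

Shi, Liu and Mackey \cite{shi} introduced MSVGD. They prove descent for $L$-smooth $V$, and they obtain weak convergence from the distant dissipativity criterion of \cite{gorham}. Smoothness of the mirrored potential is also assumed in \cite{sharrock}. The analysis of \cite{source} builds on the SVGD descent lemmas of \cite{korba,salim} and on the smoothness condition of \cite{zhang}. Finite-particle rates for SVGD were proved in \cite{banerjee} by following the relative entropy of the joint law, and we use that method. These works take the properties of $V$ as hypotheses.

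The closest existence result is due to Hsieh, Kavis, Rolland and Cevher \cite{hsieh}. For \emph{one} given target, Brenier's theorem and Caffarelli's regularity theory give a mirror map under which that target becomes Gaussian. This map depends on the target. Our lower bounds show that on a typical body no comparable statement holds for \emph{two} targets. The mirror-Langevin diffusion of \cite{chewi} uses the Hessian metric of $\Psi$ and different hypotheses, which we do not address.

Our construction uses known devices. Smoothing a projection by convolution goes back to \cite{chenmang}, and the correspondence between random perturbation and convex regularization is developed in \cite{abernethy,berthet}. The derivative bounds that we obtain are of the generalized self-concordant type of \cite{bach}. The conjugate of the entropic barrier \cite{bubeck} obeys similar bounds. However, a barrier has infinite variation along every chord, so its mirrored uniform law has no first moment.

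Our lower bounds start from the classical fact that a nonnegative $C^2$ function has a small gradient where it is small \cite{glaeser}. They are related to the square-root variation criterion for $C^2$ reparametrization \cite{laczkovich}. The packing argument for Theorem~\ref{thm:diffeo} is that of the quantitative Sard theorem \cite{yomdin}.

\subsection{Contributions}

Let $\pi_0$ be the uniform law on $\Omega$, and let $\pi_i\propto\exp(-\theta_i)$ for $1\le i\le d$.
\begin{itemize}
\item Every convex body has an explicit $1$-strongly convex mirror function under which every target with a $C^2$ potential becomes $L$-smooth and has a finite first moment. The constant $L$ does not depend on the shape of the body (Theorem~\ref{thm:exist}).

\item On a typical convex body in dimension $d\ge2$, no mirror function makes $\pi_0$ and $\pi_1$ both $L$-smooth with a moment of order above one. None makes them both $(L_0,L_1)$-smooth with a moment of order above three (Theorem~\ref{thm:typical}). For $d\ge3$ and the targets $\pi_0,\dots,\pi_d$, smoothness and light tails are incompatible under every diffeomorphism $T$ (Theorem~\ref{thm:diffeo}).

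\item On explicit polytopes with fewer than $4d$ facets, the best condition number for $\pi_0$ and $\pi_1$ is polynomial in $d$ if the spread of the mirrored law is measured by its first moment. It is exponential in $d$ for any fixed higher moment (Theorem~\ref{thm:polytope}).

\item With the mirror function of Theorem~\ref{thm:exist}, MSVGD satisfies a descent lemma on every convex body. With a Mat\'ern kernel, its finite-particle version converges on average in $W_1$. No hypothesis on $\bar\pi$ is made (Theorem~\ref{thm:msvgd}).
\end{itemize}

\subsection{Paper structure}

Section~\ref{sec:prelim} fixes notation and recalls MSVGD. Section~\ref{sec:assump} lists the conditions under study. Section~\ref{sec:main} states the results, and Section~\ref{sec:conclusion} collects what is left open. All proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

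We write $\norm{\cdot}$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\norm{\cdot}_{HS}$ for the Hilbert--Schmidt norm. The standard basis is $e_1,\dots,e_d$. The Jacobian of a map $h$ is $Jh$, and the subdifferential of a convex function $f$ is $\partial f$. The volume of a set $E$ is $|E|$. We write $W_1$ for the $1$-Wasserstein distance, $\KL$ for the Kullback--Leibler divergence, and
\[
m_q(\nu)=\Big(\int\norm{x}^q\,d\nu(x)\Big)^{1/q}.
\]
Unless stated otherwise, $c$ and $C$ are positive absolute constants whose values may change from line to line.

\subsection{Convex Bodies}

A convex body $\Omega$ is a compact convex set with nonempty interior $\Omega^\circ$. Under the Hausdorff distance, the convex bodies of $\R^d$ form a Baire space. A property holds for a \emph{typical} body if the bodies that lack it lie in a countable union of nowhere dense sets. The bodies that have it are then dense.

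\subsection{Mirrored Stein Variational Gradient Descent (MSVGD)}

Let $k$ be a positive semidefinite kernel on $\Omega$, and let $\cH$ be the $d$-fold product of its reproducing kernel Hilbert space. Put $\bar k(x,x')=k(T(x),T(x'))$. For a probability measure $\mu$ on $\Omega^\circ$ and $\bar\mu=\nabla\Psi_\#\mu$, define
\begin{equation}\label{eq:g}
g_\mu(x)=\int\phi(x,x')\,d\bar\mu(x'),\qquad
\phi(x,x')=\bar k(x,x')\nabla V(x')-\nabla_{x'}\bar k(x,x').
\end{equation}
The mirrored Stein Fisher information is $I(\mu)=\norm{g_\mu\circ\nabla\Psi}_{\cH}^2$. The population limit of MSVGD is the iteration $\bar\mu_{n+1}=(\mathrm{id}-\gamma g_{\mu_n})_\#\bar\mu_n$. The $N$-particle algorithm is
\begin{equation}\label{eq:alg}
x^i_{n+1}=x^i_n-\gamma g_{\hat\mu_n}(x^i_n),\qquad
\hat\mu_n=\frac1N\sum_{i=1}^N\delta_{T(x^i_n)}.
\end{equation}
The mirrored Stein operator of \cite{shi} acts on a vector field $h$ on $\Omega$ by
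\begin{equation}\label{eq:stein}
\cM h(\theta)=\dv_x(h\circ T)(x)-\inner{\nabla V(x)}{h(\theta)}
=e^{F}\dv_\theta\big(e^{-F}(\nabla^2\Psi)^{-1}h\big)(\theta),\qquad\theta=T(x).
\end{equation}
The reproducing property gives $\int\cM h\,d\mu=-\inner{g_\mu\circ\nabla\Psi}{h}_{\cH}$ for $h\in\cH$.

\section{Assumptions}\label{sec:assump}

By a \emph{mirror function} we mean any function that satisfies the following condition. Our lower bounds do not need strong convexity.

\begin{assumption}\label{asp:mirror}
$\Psi:\Omega^\circ\to\R$ is convex, and $\nabla\Psi$ is a $C^1$ diffeomorphism onto $\R^d$.
\end{assumption}

We write $\Phi=\Psi^*$, so that $T=\nabla\Phi$. The next two conditions are the ones whose compatibility is in question.

\begin{assumption}\label{asp:smooth}
$V$ is $(L_0,L_1)$-smooth: it is $C^2$, and $\norm{\nabla^2V}\le L_0+L_1\norm{\nabla V}$ on $\R^d$. If $L_1=0$, we call it $L_0$-smooth.
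\end{assumption}

\begin{assumption}\label{asp:tail}
There are $x_0\in\R^d$ and $\sigma>0$ with $\int\exp(\norm{x-x_0}/\sigma)\,d\bar\pi(x)\le2$.
\end{assumption}

Assumption~\ref{asp:tail} follows from either tail hypothesis of \cite{source}, namely an exponential moment of order $p\ge1$ or Talagrand's $\mathrm T_p$ inequality. It also follows from a Poincar\'e inequality, and from distant dissipativity.

The positive results use only conditions on the original domain.

\begin{assumption}\label{asp:target}
$F\in C^2(\Omega)$, with $\norm{\nabla F}\le F_1$ and $\norm{\nabla^2F}\le F_2$. We put $L_F=F_1+F_2+2d$.
\end{assumption}

\begin{assumption}\label{asp:kernel}
$k\in C^2(\Omega\times\Omega)$, and $|k|$, $\norm{\nabla k}$ and $\norm{\nabla^2k}$ are at most $1$.
\end{assumption}

The bound $1$ is a normalization, since a constant factor in $k$ can be moved into the step size.

Given $T$, let $\bar\pi_i=\exp(-V_i)$ be the image of $\pi_i$ under $T^{-1}$. By \eqref{eq:V},
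\begin{equation}\label{eq:diff}
V_i-V_0=T_i+\text{const},\qquad |V_i-V_0|\le\diam\Omega .
\end{equation}
So the laws $\bar\pi_i$ have finite moments of the same orders, and smoothness of $V_0$ and $V_i$ controls $\nabla^2T_i$.

We will also use two invariances. Adding a linear function to $\Psi$ translates $\bar\pi$. Multiplying $\Psi$ by $(L_0+L_1^2)^{1/2}$ dilates $\bar\pi$ by that factor. This turns $(L_0,L_1)$-smoothness into $(1,1)$-smoothness, and $L_0$-smoothness into $1$-smoothness.

\section{Main Theory}\label{sec:main}

We begin with the construction. Let $Z$ be a random vector with the Student density
\[
\rho(z)\propto\big(1+\norm{z}^2/(d+2)^2\big)^{-(d+2)/2}.
\]

\begin{theorem}[One moment is always possible]\label{thm:exist}
Let $\Omega$ be a convex body with $B(0,r_0)\subset\Omega\subset B(0,D)$, and put
\begin{equation}\label{eq:T}
T(x)=\EE\big[\Proj_\Omega(x+Z)\big].
\end{equation}
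Then $T=(\nabla\Psi)^{-1}$ for a smooth, $1$-strongly convex mirror function $\Psi$, whose oscillation is at most $S=D^2/2+2(d+2)\sqrt d\,D$. For every target that satisfies Assumption~\ref{asp:target},
\[
\norm{\nabla V}\le L_F,\qquad\norm{\nabla^2V}\le L_F,\qquad m_1(\bar\pi)<\infty .
\]
For the uniform target, $m_1(\bar\pi_0)\le d^2S/r_0$.
\end{theorem}

The obstruction to higher moments is a nearly flat piece of boundary with many shallow creases. If $\nabla^2T_1$ is bounded, then $T_1$ has to slow down almost to a stop at each crease. Passing $M$ creases spaced $1/M$ apart therefore takes a dual distance of order $M\cdot M^{-1/2}=\sqrt M$. When the creases are shallow, this can be hidden in a thin boundary layer, but only by sending the layer to a dual distance inversely proportional to its volume. The next definition describes such a boundary. We take $d\ge2$ and write $\theta=(y,z)\in\R^{d-1}\times\R$.

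\begin{definition}\label{def:crease}
Let $r\in(0,1]$, $\Lambda\ge1$, let $M\ge4$ be an integer, and put $\Delta=r/(8M)$. A \emph{profile} at scale $r$ is a convex $\Lambda$-Lipschitz function $f:\R^{d-1}\to[0,\infty)$ with $f\le\Lambda$ on $[-r,r]^{d-1}$, together with points $y^j$ and vectors $p^j$ such that
\[
\norm{y^j-j\Delta e_1}_1\le\Delta/M,\qquad p^j\pm e_1\in\partial f(y^j),\qquad 0\le j<M .
\]
Let $0<\tau\le\Delta$ and $0<2\beta\Lambda\le r$. A convex body $\Omega$ is \emph{$(f,\beta,\tau)$-creased} if, after a translation,
\[
\big\{(y,z):\norm{y}_\infty<r,\ \beta(f(y)+\tau)<z<2r\big\}\subset\Omega\subset\big\{(y,z):z\ge\beta(f(y)-\tau)\big\}.
\]
The set $E$ of \emph{offsets} consists of the vectors $\xi=(\xi',\xi_d)$ with $\norm{\xi'}_1\le r/8$, with $3\beta\tau\le\xi_d\le4\beta\tau$, and with $|\inner{p}{\xi'}|\le\tau$ for every subgradient $p$ of $f$ at any point.
\end{definition}

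\begin{proposition}\label{prop:key}
Let $f$ be a profile, let $L>0$, and take
\[
\lambda=\sqrt{\frac{\Delta}{32L}},\qquad 0<\eps\le\frac{\lambda}{32\Lambda},\qquad\tau=\frac{L\eps\lambda}{6}.
\]
Let $\Psi$ be a mirror function on an $(f,\beta,\tau)$-creased body, with $T_1\in C^2$. Fix $\xi\in E$ and put $x^j=\nabla\Psi\big((y^j,\beta f(y^j))+\xi\big)$. If $|\partial_1^2T_1|\le L$ within distance $2\eps/\beta+\lambda$ of every $x^j$, then
\begin{equation}\label{eq:key}
\sqrt{\frac{rM}{L}}\le C\left(\sqrt d\,\frac{|\Omega|}{(2r)^d}\,m_1(\bar\pi_0)+\frac{M\Lambda\beta}{r}\max_j\norm{x^j}\right).
\end{equation}
\end{proposition}

Two lemmas let us apply this inequality. The first shows that, outside a set of small mass, $(L_0,L_1)$-smoothness is only logarithmically weaker than $L$-smoothness.

\begin{lemma}\label{lem:good}
Let $T:\R^d\to\Omega^\circ$ be a $C^1$ diffeomorphism for which $V_0$ is $(1,1)$-smooth. Let $R\ge1$ and $\delta\in(0,1)$ satisfy $\bar\pi_0(\norm{x}>R)\le\delta$. Then there is a set $\cG\subset\{\norm{x}\le R\}$ with $\bar\pi_0(\cG)\ge1-2\delta$ such that, for each $i\ge1$ for which $V_i$ is $(1,1)$-smooth,
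\[
\norm{\nabla^2T_i}\le C\big(\diam\Omega+d\log(2dR)+\log(1/\delta)\big)\quad\text{within distance $3$ of $\cG$.}
\]
\end{lemma}

\begin{lemma}\label{lem:baire}
Let $\cB$ be a family of convex bodies. Suppose that for every $r\in(0,1]$ there are profiles $f$ at scale $r$ and numbers $\beta,\tau$, with $\beta\Lambda$ arbitrarily small, such that no $(f,\beta,\tau)$-creased body belongs to $\cB$. Then $\cB$ is nowhere dense.
\end{lemma}

\begin{theorem}[Higher moments are typically impossible]\label{thm:typical}
Let $d\ge2$. On a typical convex body, every mirror function has the following properties.
\begin{enumerate}[label=(\alph*)]
\item If $V_0$ and $V_1$ are $L_0$-smooth for some $L_0$, then $m_q(\bar\pi_0)=\infty$ for every $q>1$.
\item If $V_0$ and $V_1$ are $(L_0,L_1)$-smooth for some $L_0,L_1$, then $m_q(\bar\pi_0)=\infty$ for every $q>3$.
\end{enumerate}
There is also a convex body with $C^\infty$ boundary on which (a) holds for every mirror function.
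\end{theorem}

By Theorem~\ref{thm:exist}, the exponent in (a) is sharp. Part (b) has the following immediate consequence for the hypotheses of \cite{source}.

\begin{corollary}
On a typical convex body in dimension $d\ge2$, there is no mirror function for which both $\pi_0$ and $\pi_1$ satisfy Assumptions~\ref{asp:smooth} and~\ref{asp:tail}.
\end{corollary}

\subsection{Dimension Dependence on Polytopes}

For polytopes we ask how large the constants must be. The products $L_0m_q(\bar\pi_0)^2$ and $(L_0+L_1^2)\sigma^2$ do not change when $\Psi$ is rescaled, and they play the role of condition numbers.

\begin{theorem}\label{thm:polytope}
For each $d\ge C$ there is an explicit polytope $P_d\subset\R^d$ with the following properties. It has fewer than $4d$ facets, it is given by integer coefficients of $\cO(d^3)$ bits, and it lies between concentric balls of radii $1/2$ and $\sqrt d$. Moreover:
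\begin{enumerate}[label=(\alph*)]
\item Some mirror function makes $V_0$ and $V_1$ $L_0$-smooth with $L_0\,m_1(\bar\pi_0)^2\le Cd^9$.
\item If $q>1$ and $d\ge Cq/(q-1)$, every mirror function that makes $V_0$ and $V_1$ $L_0$-smooth has
\[
L_0\,m_q(\bar\pi_0)^2\ge c\,2^d/d .
\]
\item Every mirror function that makes $V_0$ and $V_1$ $(L_0,L_1)$-smooth, and for which $\bar\pi_0$ satisfies Assumption~\ref{asp:tail}, has
\[
(L_0+L_1^2)\,\sigma^2\ge c\,2^d/d^5 .
\]
\end{enumerate}
\end{theorem}

\subsection{General Changes of Variables}

On a typical body, light tails cannot be recovered by giving up the gradient structure of $T$.

\begin{theorem}\label{thm:diffeo}
Let $d\ge3$. On a typical convex body $\Omega$, every $C^1$ diffeomorphism $T:\R^d\to\Omega^\circ$ that makes $V_0,\dots,V_d$ all $(L_0,L_1)$-smooth has $m_{30d}(\bar\pi_0)=\infty$.
\end{theorem}

\subsection{MSVGD on Every Convex Body}

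By Theorem~\ref{thm:typical}, an analysis of MSVGD that keeps Assumption~\ref{asp:smooth}, uses a target-independent mirror map and covers all convex bodies has to drop Assumption~\ref{asp:tail}. This can be done.

\begin{theorem}[Descent and convergence]\label{thm:msvgd}
Let $\Omega$ and $\Psi$ be as in Theorem~\ref{thm:exist}, and let Assumptions~\ref{asp:target} and~\ref{asp:kernel} hold. Take $\gamma=1/(12L_F)$, and suppose that $K_0=\KL(\mu_0\mid\pi)<\infty$. In the population limit,
\begin{equation}\label{eq:descent}
\KL(\mu_{n+1}\mid\pi)-\KL(\mu_n\mid\pi)\le-\frac\gamma2I(\mu_n).
\end{equation}
For $N$ particles drawn independently from $\mu_0$,
\begin{equation}\label{eq:finite}
\frac1n\sum_{l=0}^{n-1}\EE I(\hat\mu_l)\le\frac{24L_FK_0}{n}+\frac{10dL_F}{N}.
\end{equation}
Suppose also that $k$ is a Mat\'ern kernel whose Hilbert space on $\R^d$ is the Sobolev space $H^s$, for an integer $s>d/2+1$. Then for $N\ge2$,
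\begin{equation}\label{eq:W1}
\frac1N\sum_{l=0}^{N-1}\EE W_1(\hat\mu_l,\pi)\le\frac{C'}{\log N},
\end{equation}
where $C'$ depends only on $d,r_0,D,F_1,F_2,K_0$ and $k$.
\end{theorem}

\begin{remark}
Theorems~\ref{thm:typical}--\ref{thm:diffeo} concern global hypotheses on $\bar\pi$. The features of $\Omega$ that violate them have small volume, and we do not claim that a particular sampler fails there. Theorem~\ref{thm:msvgd} assumes that \eqref{eq:T} and its derivatives are evaluated exactly. It counts iterations and particles, and it does not count the cost of those integrals.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Every convex body has a target-independent mirror map with smooth mirrored potentials and one finite moment. In dimension at least two, a typical body allows no higher moment under $L$-smoothness, and $(L_0,L_1)$-smoothness does not restore light tails. We do not know the sharp exponents in Theorem~\ref{thm:typical}(b) and Theorem~\ref{thm:diffeo}. We also leave open whether the logarithmic rate in \eqref{eq:W1} can be improved, and how errors in evaluating $T$ affect the algorithm.

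\begin{thebibliography}{99}
\bibitem{abernethy} J. Abernethy, C. Lee, A. Sinha and A. Tewari. Online linear optimization via smoothing. \emph{COLT}, 2014.
\bibitem{bach} F. Bach. Self-concordant analysis for logistic regression. \emph{Electron. J. Stat.} 4, 2010.
\bibitem{banerjee} S. Banerjee, K. Balasubramanian and P. Ghosal. Improved finite-particle convergence rates for Stein variational gradient descent. \emph{ICLR}, 2025. arXiv:2409.08469.
\bibitem{berthet} Q. Berthet, M. Blondel, O. Teboul, M. Cuturi, J.-P. Vert and F. Bach. Learning with differentiable perturbed optimizers. \emph{NeurIPS}, 2020.
\bibitem{bubeck} S. Bubeck and R. Eldan. The entropic barrier: a simple and optimal universal self-concordant barrier. \emph{COLT}, 2015.
\bibitem{chenmang} C. Chen and O. L. Mangasarian. A class of smoothing functions for nonlinear and mixed complementarity problems. \emph{Comput. Optim. Appl.} 5, 1996.
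\bibitem{chewi} S. Chewi, T. Le Gouic, C. Lu, T. Maunu, P. Rigollet and A. J. Stromme. Exponential ergodicity of mirror-Langevin diffusions. \emph{NeurIPS}, 2020. arXiv:2005.09669.
\bibitem{glaeser} G. Glaeser. Racine carr\'ee d'une fonction diff\'erentiable. \emph{Ann. Inst. Fourier} 13, 1963.
\bibitem{gorham} J. Gorham and L. Mackey. Measuring sample quality with kernels. \emph{ICML}, 2017.
\bibitem{hsieh} Y.-P. Hsieh, A. Kavis, P. Rolland and V. Cevher. Mirrored Langevin dynamics. \emph{NeurIPS}, 2018. arXiv:1802.10174.
\bibitem{korba} A. Korba, A. Salim, M. Arbel, G. Luise and A. Gretton. A non-asymptotic analysis for Stein variational gradient descent. \emph{NeurIPS}, 2020.
\bibitem{laczkovich} M. Laczkovich and D. Preiss. $\alpha$-variation and transformation into $C^n$ functions. \emph{Indiana Univ. Math. J.} 34, 1985.
\bibitem{liuwang} Q. Liu and D. Wang. Stein variational gradient descent: a general purpose Bayesian inference algorithm. \emph{NeurIPS}, 2016.
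\bibitem{nn} Y. Nesterov and A. Nemirovskii. \emph{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM, 1994.
\bibitem{salim} A. Salim, L. Sun and P. Richt\'arik. A convergence theory for SVGD in the population limit under Talagrand's inequality T1. \emph{ICML}, 2022.
\bibitem{sharrock} L. Sharrock, L. Mackey and C. Nemeth. Learning rate free sampling in constrained domains. \emph{NeurIPS}, 2023. arXiv:2305.14943.
\bibitem{shi} J. Shi, C. Liu and L. Mackey. Sampling with mirrored Stein operators. \emph{ICLR}, 2022. arXiv:2106.12506.
\bibitem{source} L. Sun and P. Richt\'arik. A note on the convergence of mirrored Stein variational gradient descent under $(L_0,L_1)$-smoothness condition. arXiv preprint, June 2022.
\bibitem{yomdin} Y. Yomdin. The geometry of critical and near-critical values of differentiable mappings. \emph{Math. Ann.} 264, 1983.
\bibitem{zhang} J. Zhang, T. He, S. Sra and A. Jadbabaie. Why gradient clipping accelerates training: a theoretical justification for adaptivity. \emph{ICLR}, 2020.
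\end{thebibliography}

\clearpage
\appendix
\part*{Appendix}

\section{Proof of Proposition~\ref{prop:key}}

We first record some consequences of Definition~\ref{def:crease}. Let $\norm{y}_\infty\le r/2$ and $\xi\in E$, and put $\theta=(y,\beta f(y))+\xi$. A subgradient at $y+\xi'$ shows that $f(y+\xi')\le f(y)+\tau$. Hence $\theta\in\Omega^\circ$, and $0\le\theta_d\le2\beta\Lambda$.

If $p\in\partial f(y)$ and $\theta'=(y',z')\in\Omega$, then
$\inner{p}{y'-y}\le f(y')-f(y)\le z'/\beta+\tau-f(y)$. Therefore
\begin{equation}\label{eq:slack}
\inner{(p,-1/\beta)}{\theta'-\theta}\le\tau-\inner{p}{\xi'}+\xi_d/\beta\le6\tau .
\end{equation}
Inscribing a box in $E$ gives
\begin{equation}\label{eq:vol}
|E|\ge\beta\tau\Big(\frac{\tau}{d\Lambda}\Big)^{d-1},\qquad\text{and}\qquad
|E|\ge\frac{\beta\tau^2}{d\Lambda}\Big(\frac r{8d}\Big)^{d-2}\ \text{ if $f$ depends only on $y_1$.}
\end{equation}

The next lemma shows that two nearly supporting directions at a point force $\Psi$ to bend sharply there.

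\begin{lemma}\label{lem:cusp}
Let $\theta\in\Omega^\circ$, $x=\nabla\Psi(\theta)$, $w\in\R^d$ and $0<\eps\le\lambda$. Suppose that $\inner{w\pm\eps e_1}{\theta'-\theta}\le L\eps^2\lambda$ for all $\theta'\in\Omega$, and that $|\partial_1^2T_1|\le L$ on the segment $x+w+[-\lambda,\lambda]e_1$. Then for all $\theta'\in\Omega^\circ$,
\[
\Psi(\theta')\ge\Psi(\theta)+\inner{x+w}{\theta'-\theta}+\lambda|\theta'_1-\theta_1|-4L\lambda^3 .
\]
\end{lemma}

\begin{proof}
Put $u(t)=\Phi(x+w+te_1)-\Phi(x)-\inner{w+te_1}{\theta}$. This function is convex and nonnegative, and $|u'''|\le L$ on $[-\lambda,\lambda]$. Since $\nabla\Phi$ takes values in $\Omega$, the mean value theorem gives $u(\pm\eps)\le L\eps^2\lambda$. By convexity,
\[
u(0)\le L\lambda^3,\qquad |u'(0)|\le L\eps\lambda\le L\lambda^2 .
\]
Taylor's formula gives $\eps^2u''(0)\le u(\eps)+u(-\eps)+L\eps^3/3$, so $u''(0)\le3L\lambda$. A second use of Taylor's formula gives
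\[
u(\pm\lambda)\le\big(1+1+\tfrac32+\tfrac16\big)L\lambda^3\le4L\lambda^3 .
\]
Finally, $\Phi(x)=\inner{x}{\theta}-\Psi(\theta)$, so the Fenchel--Young inequality at $x+w\pm\lambda e_1$ reads
\[
\Psi(\theta')\ge\Psi(\theta)+\inner{x+w\pm\lambda e_1}{\theta'-\theta}-u(\pm\lambda).
\]
Choose the sign to be that of $\theta'_1-\theta_1$.
\end{proof}

In the other direction, the first moment limits the horizontal slope of $\Psi$ near a flat piece of boundary.

\begin{lemma}\label{lem:horizontal}
Let $0<z_*\le r$ and $Q=(-r,r)^{d-1}\times[z_*,2r)\subset\Omega^\circ$. Let $H$ be the mean of $\norm{\nabla\Psi}$ over $Q$. If $\theta=(y,z)\in\Omega^\circ$ has $\norm{y}_1\le r/4$ and $0\le z\le z_*$, then $x=\nabla\Psi(\theta)$ satisfies
\[
\max_{i<d}|x_i|\le120\sqrt d\,H+12z_*|x_d|/r .
\]
\end{lemma}

\begin{proof}
We may assume that $H<\infty$. Let $U$ and $U'$ be independent and uniform on $Q$. Changing one coordinate at a time gives
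\[
\EE|\Psi(U)-\Psi(U')|\le2r\sum_{i=1}^d\EE|\partial_i\Psi(U)|\le2r\sqrt d\,H .
\]
Subtract a constant so that $\EE\Psi(U)=0$. Then $\EE|\Psi(U)|\le2r\sqrt d\,H$. Let $Y$ consist of the first $d-1$ coordinates of $U$. Integrating along vertical segments gives $\EE|\Psi(Y,z_*)|\le4r\sqrt d\,H$.

For $\norm{y'}_1\le r/3$, the weight $W=1+3\inner{y'}{Y}/r^2$ lies in $[0,2]$, and it satisfies $\EE W=1$ and $\EE[WY]=y'$. By Jensen's inequality,
\[
\Psi(y',z_*)\le\EE[W\Psi(Y,z_*)]\le8r\sqrt d\,H .
\]
By convexity, $\Psi(\theta)\ge\EE[\Psi(U)+\inner{\nabla\Psi(U)}{\theta-U}]\ge-2r\sqrt d\,H$. Hence
\[
\inner{x}{(y',z_*)-\theta}\le\Psi(y',z_*)-\Psi(\theta)\le10r\sqrt d\,H .
\]
Now take $y'=y\pm(r/12)e_i$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:key}}]
Put $\theta^j=(y^j,\beta f(y^j))+\xi$ and $w^j=\eps(p^j,-1/\beta)$. Then $\norm{w^j}\le2\eps/\beta$. Applying \eqref{eq:slack} to $p^j\pm e_1$ gives
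\[
\inner{w^j\pm\eps e_1}{\theta'-\theta^j}\le6\eps\tau=L\eps^2\lambda\qquad\text{for all }\theta'\in\Omega .
\]
So Lemma~\ref{lem:cusp} applies at each $\theta^j$.

Let $v^j=\theta^{j+1}-\theta^j$. Its horizontal part differs from $\Delta e_1$ by at most $2\Delta/M\le\Delta/2$ in $\ell_1$ norm. Its vertical part has absolute value at most $2\beta\Lambda\Delta$. In particular $v^j_1\ge\Delta/2$, and $|\inner{w^i}{v^j}|\le4\eps\Lambda\Delta$ for all $i$. Add the inequalities of Lemma~\ref{lem:cusp} for the pairs $(\theta^j,\theta^{j+1})$ and $(\theta^{j+1},\theta^j)$. This gives
\[
\inner{x^{j+1}-x^j}{v^j}\ge\lambda\Delta-8L\lambda^3-8\eps\Lambda\Delta\ge\lambda\Delta/2 .
\]

Let $X=\max_j\max_{i<d}|x^j_i|$ and $X'=\max_j\norm{x^j}$. Sum the last inequality over $0\le j\le M-2$ and divide by $\Delta$. The part coming from $\Delta e_1$ telescopes and is at most $2X$. The other horizontal terms contribute at most $4X$, and the vertical terms at most $4M\beta\Lambda X'$. Thus
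\[
(M-1)\lambda/2\le6X+4M\beta\Lambda X' .
\]
Apply Lemma~\ref{lem:horizontal} with $z_*=2\beta\Lambda$. This is allowed because $\norm{y^j+\xi'}_1\le r/4$. It gives $X\le120\sqrt d\,H+24\beta\Lambda X'/r$. Since $|Q|\ge(2r)^d/2$, we have $H\le2|\Omega|(2r)^{-d}m_1(\bar\pi_0)$. Finally $M\lambda=\sqrt{rM/L}/16$, and \eqref{eq:key} follows.
\end{proof}

\section{Lemmas}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:good}}]
Let $V$ be $(1,1)$-smooth with $\int e^{-V}=1$, and put $G=1+\norm{\nabla V}$. Gr\"onwall's inequality gives
\begin{equation}\label{eq:gronwall}
\norm{\nabla^2V(x')}\le G(x')\le e^{\norm{x'-x}}G(x).
\end{equation}
Fix $x$ and a unit vector $v$ with $\inner{\nabla V(x)}{v}=\norm{\nabla V(x)}$. For $x'$ in the ball of radius $1/40$ centered at $x-3v/40$, Taylor's formula and \eqref{eq:gronwall} give
\[
V(x')\le V(x)-\frac{G(x)-1}{20}+\frac{G(x)}{100}\le V(x)+1-\frac{G(x)}{25}.
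\]
This ball has volume at least $(20\sqrt d)^{-d}$, and its mass under $e^{-V}$ is at most $1$. Therefore
\begin{equation}\label{eq:GV}
G(x)\le25\big(V(x)+1+d\log(20\sqrt d)\big).
\end{equation}

Let $\cG=\{x:\norm{x}\le R,\ V_0(x)\le d\log(2R)+\log(1/\delta)\}$. On the rest of the ball of radius $R$, the density of $\bar\pi_0$ is at most $\delta(2R)^{-d}$. Hence $\bar\pi_0(\cG)\ge1-2\delta$. By \eqref{eq:diff}, $V_i\le V_0+\diam\Omega$ and $\nabla^2T_i=\nabla^2V_i-\nabla^2V_0$. Apply \eqref{eq:GV} and \eqref{eq:gronwall} to $V_0$ and to $V_i$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:baire}}]
Let $\Omega_0$ be any convex body. Choose an interior point whose last coordinate is close to the minimum of that coordinate over $\Omega_0$, and make it the origin. In this way $\Omega_1=\Omega_0\cap\{z\ge0\}$ can be made as close to $\Omega_0$ as we wish. Choose $r\le1$ with $[-3r,3r]^d\subset\Omega_0^\circ$.

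Take $f,\beta,\tau$ from the hypothesis, and put $\Omega_2=\Omega_0\cap\{z\ge\beta f(y)\}$. Since $0\le f(y)\le\Lambda(1+\norm{y})$, the body $\Omega_2$ tends to $\Omega_1$ as $\beta\Lambda\to0$. The inner set in Definition~\ref{def:crease} has compact closure in $\Omega_2^\circ$, and the outer set contains a neighborhood of $\Omega_2$. So every convex body close enough to $\Omega_2$ is $(f,\beta,\tau)$-creased. Thus every neighborhood of $\Omega_0$ contains a nonempty open set disjoint from $\cB$.
\end{proof}

\section{Main Theory}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:exist}}]
Direct differentiation gives $\norm{\nabla\log\rho}\le1/2$ and $\norm{\nabla^2\log\rho}\le1/(d+2)$. Hence, for every unit vector $v$,
\begin{equation}\label{eq:rho}
|\partial_v\rho|\le\rho,\qquad|\partial_v^2\rho|\le\rho .
\end{equation}
Each higher derivative of $\rho$ is also bounded by a multiple of $\rho$. The vector $Z/(d+2)$ has the law of a standard Gaussian vector divided by the square root of an independent $\chi^2_2$ variable. So $\EE Z=0$ and $\EE\norm{Z}\le2(d+2)\sqrt d$.

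\emph{The mirror function.} Define
\[
\Phi_0(x)=\max_{\theta\in\Omega}\Big(\inner{x}{\theta}-\tfrac12\norm{\theta}^2\Big),\qquad\Phi=\Phi_0*\rho .
\]
The function $\Phi_0$ is convex and $D$-Lipschitz, and $\nabla\Phi_0=\Proj_\Omega$. Its weak Hessian $A_0$ satisfies $0\preceq A_0\preceq\Id$, with $A_0=\Id$ on $\Omega^\circ$. Hence $\Phi$ is smooth, $\nabla\Phi=T$, and $A=\nabla^2\Phi=A_0*\rho$ satisfies
\begin{equation}\label{eq:A}
\Big(\int_\Omega\rho(x-\theta)\,d\theta\Big)\Id\preceq A(x)\preceq\Id,\qquad
-A\preceq\partial_vA\preceq A,\qquad-A\preceq\partial_v^2A\preceq A .
\end{equation}
The last two bounds follow from \eqref{eq:rho} and $A_0\succeq0$.

Since $A\succ0$, the map $T$ is a diffeomorphism onto an open subset of $\Omega$. By Jensen's inequality,
\begin{equation}\label{eq:coercive}
\Phi(x)\ge\Phi_0(x)\ge\max_{\theta'\in\Omega}\inner{x}{\theta'}-D^2/2 .
\end{equation}
So for $\theta\in\Omega^\circ$ the function $\Phi-\inner{\theta}{\cdot}$ is coercive, and $T(x)=\theta$ at its minimizer. Thus $T(\R^d)=\Omega^\circ$, and $\Psi=\Phi^*$ is a smooth mirror function. It is $1$-strongly convex because $A\preceq\Id$. By \eqref{eq:coercive}, $\Psi\le D^2/2$ on $\Omega$. Also $\Psi\ge-\Phi(0)\ge-D\,\EE\norm{Z}$. Hence its oscillation is at most $S$.

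\emph{Smoothness.} By \eqref{eq:A}, the eigenvalues of $A^{-1}\partial_vA$ and of $A^{-1}\partial_v^2A$ lie in $[-1,1]$. Differentiating \eqref{eq:V} gives
\begin{align*}
\partial_vV&=\inner{\nabla F}{Av}-\tr(A^{-1}\partial_vA),\\
\partial_v^2V&=\inner{Av}{\nabla^2F\,Av}+\inner{\nabla F}{(\partial_vA)v}-\tr(A^{-1}\partial_v^2A)+\tr\big((A^{-1}\partial_vA)^2\big).
\end{align*}
In absolute value, these are at most $F_1+d$ and $F_2+F_1+2d$, respectively.

\emph{The first moment.} On each chord, the convex function $\Psi$ has total variation at most $2S$. So $\int_\Omega|\partial_i\Psi|\le2Sa_i$, where $a_i$ is the $(d-1)$-dimensional volume of the projection of $\Omega$ onto $e_i^\perp$. The Steiner symmetral of $\Omega$ in direction $e_i$ contains the double cone over this projection with apexes $\pm r_0e_i$. Hence $|\Omega|\ge2r_0a_i/d$. Summing over $i$ gives $m_1(\bar\pi_0)\le d^2S/r_0$. Under Assumption~\ref{asp:target} the ratio $\pi/\pi_0$ is bounded, so $m_1(\bar\pi)<\infty$.
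\end{proof}

For the lower bounds, we choose the offset in Proposition~\ref{prop:key} in one of two ways. First, averaging $\sum_j\norm{x^j}^q$ over $\xi\in E$ shows that some offset satisfies
\begin{equation}\label{eq:choice1}
\max_j\norm{x^j}\le\big(M|\Omega|/|E|\big)^{1/q}\,m_q(\bar\pi_0).
\end{equation}
Second, in the setting of Lemma~\ref{lem:good}, the set $\Omega\setminus T(\cG)$ has volume at most $2\delta|\Omega|$. A union bound then shows that
\begin{equation}\label{eq:choice2}
\text{if }2M\delta|\Omega|<|E|,\text{ some offset has }x^j\in\cG\text{ for all }j .
\end{equation}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:typical}}]
We use the profile
\begin{equation}\label{eq:comb}
f(y)=2\sum_{j=0}^{M-1}(y_1-j\Delta)_+,\qquad\Lambda=2M,\qquad y^j=j\Delta e_1,\qquad p^j=(2j+1)e_1 .
\end{equation}

\emph{Part (a).} For an integer $n\ge1$ put $q=1+1/n$. Let $\cB_n$ be the family of bodies of diameter at most $n$ that have a mirror function for which $V_0,V_1$ are $1$-smooth and $m_q(\bar\pi_0)\le n$. These families increase with $n$. By rescaling $\Psi$, every body on which (a) fails belongs to one of them. Note that $|\Omega|\le n^d$ on $\cB_n$.

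Fix $n$ and $r$. By \eqref{eq:diff}, the bound $|\partial_1^2T_1|\le L$ holds everywhere with $L=2$. With $C$ as in \eqref{eq:key}, choose $M$ so large that
\[
\sqrt{rM/2}>C\big(\sqrt d\,n^{d+1}(2r)^{-d}+1\big).
\]
Take $\eps=\lambda/(32\Lambda)$. This fixes $f$ and $\tau$, independently of $\beta$.

Suppose that $\Omega\in\cB_n$ is $(f,\beta,\tau)$-creased. By \eqref{eq:vol} and \eqref{eq:choice1}, some offset has
\[
\beta\max_j\norm{x^j}\le C_{d,n,r}\,\beta^{1-1/q}.
\]
For all sufficiently small $\beta$, this contradicts \eqref{eq:key}. By Lemma~\ref{lem:baire}, $\cB_n$ is nowhere dense.

\emph{Part (b).} Define $\cB'_n$ in the same way, with $(1,1)$-smoothness and $q=3+1/n$. Fix $n$ and $r$, and let $\beta\to0$. Put
\[
t=\log(1/\beta),\qquad L=t^2,\qquad M=\lceil t^3\rceil,\qquad\eps=\beta .
\]
For small $\beta$ these parameters are admissible, and $\lambda\le1$. We have $\tau=\beta^{1+o(1)}$, so the second bound in \eqref{eq:vol} gives $|E|\ge\beta^{3+o(1)}$. Put $\delta=|E|/(4Mn^d)$ and $R=n\delta^{-1/q}$. Then $R\le\beta^{-3/q+o(1)}$.

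Suppose that $\Omega\in\cB'_n$ is $(f,\beta,\tau)$-creased. By Markov's inequality, Lemma~\ref{lem:good} applies. For small $\beta$ it gives $\norm{\nabla^2T_1}=\cO(t)\le L$ within distance $3$ of $\cG$. Choose the offset by \eqref{eq:choice2}. Since $2\eps/\beta+\lambda\le3$, Proposition~\ref{prop:key} gives
\[
\sqrt{rt}\le C\big(\sqrt d\,n^{d+1}(2r)^{-d}+\beta^{1-3/q+o(1)}\big).
\]
All estimates are uniform over $\cB'_n$, and this inequality is false for small $\beta$. So $\cB'_n$ is nowhere dense.

\emph{A body with $C^\infty$ boundary.} Put $r_n=4^{-n}$. Let $f_n$ and $\tau_n$ be the profile and the number chosen in part (a) for the pair $(n,r_n)$. Regard $f_n$ as a function of $y_1$, and translate it to the right by $2r_n$. Mollification gives a smooth convex function $\tilde f_n$ with $f_n\le\tilde f_n\le f_n+\tau_n/2$ that vanishes on $(-\infty,r_n]$.

Choose the numbers $\beta_n>0$ successively, each small enough for part (a). Let them decrease so fast that $\sum_n\beta_n\tilde f_n$ converges in $C^\infty_{\rm loc}$, and that $\sum_{m>n}\beta_m\tilde f_m\le\beta_n\tau_n/2$ on $(-\infty,1]$ for every $n$. Let $\chi\ge0$ be a smooth convex function of superlinear growth that vanishes on $[-1,1]^d$. Put
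\[
\Omega=\Big\{\theta:\ \sum_n\beta_n\tilde f_n(\theta_1)+\chi(\theta)-\theta_d\le0\Big\}.
\]
The defining function is smooth, convex, coercive and negative somewhere. So $\Omega$ is a convex body with $C^\infty$ boundary. On $(r_n,3r_n)$ the terms with index below $n$ vanish. Hence, after translation by $-2r_ne_1$, the body is creased with the parameters that exclude membership in $\cB_n$. This holds for every $n$, so (a) holds on $\Omega$.
\end{proof}

\subsection{Dimension Dependence on Polytopes}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:polytope}}]
We flatten a cube so that its exponentially many vertices lie along a segment. Put $n=d-1$ and
\[
r=1,\qquad M=2^n,\qquad\Delta=2^{-n-3},\qquad\eta=2^{-3n-3},\qquad\Lambda=16^d,\qquad\beta=2^{-d^3}.
\]
Define linear coordinates on $\R^n$ by
\[
\ell_i(y)=y_i/\eta\quad(2\le i\le n),\qquad\ell_1(y)=y_1/\Delta-\sum_{i=2}^n2^{i-1}\ell_i(y).
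\]
Then $y_1=\sum_{i=1}^nc_i\ell_i(y)$, where $c_i=2^{i-1}\Delta$ and $\sum_ic_i\le1/8$. Put
\[
f=\max_{1\le i\le n}\max\{0,-\ell_i,\ell_i-1\},\qquad
P_d=\big\{(y,z)\in[-1,1]^n\times[0,2]:z\ge\beta f(y)\big\}.
\]
Since $\norm{\nabla\ell_i}_1\le\Lambda$, the function $f$ is $\Lambda$-Lipschitz, and $f\le\Lambda$ on $[-1,1]^n$. The polytope is defined by $4d-2$ inequalities of the stated bit size. It lies between the balls of radii $1/2$ and $\sqrt d$ centered at $e_d$.

For $0\le j<M$, write $j=\sum_i2^{i-1}b_i$ with $b_i\in\{0,1\}$, and define $y^j$ by $\ell_i(y^j)=b_i$. Then $\norm{y^j-j\Delta e_1}_1\le n\eta\le\Delta/M$. The set $\partial f(y^j)$ is the convex hull of $0$ and the vectors $a_i=(2b_i-1)\nabla\ell_i$. With $p^j=\sum_ic_ia_i$ we have
\[
p^j+e_1=\sum_{i:\,b_i=1}2c_ia_i\in\partial f(y^j),\qquad
p^j-e_1=\sum_{i:\,b_i=0}2c_ia_i\in\partial f(y^j).
\]
So $f$ is a profile, and $P_d$ is $(f,\beta,\tau)$-creased for every $\tau\in(0,\Delta]$. Also $|P_d|\le(2r)^d$.

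\emph{Part (a).} After a translation, apply Theorem~\ref{thm:exist} with $r_0=1/2$ and $D=\sqrt d$. It gives $L_0=2d+1$ and $m_1(\bar\pi_0)\le Cd^4$.

\emph{Part (b).} Rescale so that $L_0=1$. Take $L=2$ and $\eps=\lambda/(32\Lambda)$. Then $\tau\ge2^{-Cd}$, and \eqref{eq:vol} gives $|E|\ge\beta2^{-Cd^2}$. For the offset in \eqref{eq:choice1},
\[
M\Lambda\beta\max_j\norm{x^j}\le2^{Cd^2-(1-1/q)d^3}\,m_q(\bar\pi_0)\le m_q(\bar\pi_0),
\]
provided that $d\ge Cq/(q-1)$. Now \eqref{eq:key} gives $2^{d/2}\le C\sqrt d\,m_q(\bar\pi_0)$.

\emph{Part (c).} Translate and rescale so that $x_0=0$ and $V_0,V_1$ are $(1,1)$-smooth. We must show that $\sigma^2\ge c2^d/d^5$, so we may assume that $\sigma\le2^d$. Take $\eps=\beta$ and $L=C_1d^4$, where the absolute constant $C_1\ge1$ is fixed below. These parameters are admissible for large $d$.

Since $L\lambda\ge\sqrt{\Delta/32}$, we have $\tau\ge\beta2^{-Cd}$, and so $|E|\ge2^{-Cd^4}$. Here $C$ does not depend on $C_1$. Hence $\delta=2^{-C_2d^4}$ satisfies the condition in \eqref{eq:choice2}, for an absolute constant $C_2$ that does not depend on $C_1$.

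Put $R=1+\sigma\log(2/\delta)$. Then $\bar\pi_0(\norm{x}>R)\le\delta$, and $R\le4^d$ for large $d$. Lemma~\ref{lem:good} bounds $\norm{\nabla^2T_1}$ by an absolute multiple of $d^4$ within distance $3$ of $\cG$. We take $C_1$ at least as large as that multiple. Choose the offset by \eqref{eq:choice2}. By Jensen's inequality $m_1(\bar\pi_0)\le\sigma$, and $M\Lambda\beta R\le1$ for large $d$. So \eqref{eq:key} gives $2^{d/2}/d^2\le C(\sqrt d\,\sigma+1)$, which proves the claim for large $d$.
\end{proof}

\subsection{General Changes of Variables}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:diffeo}}]
Put $q=30d$. Let $\cB''_n$ be the family of bodies of diameter at most $n$ that have a diffeomorphism $T$ for which $V_0,\dots,V_d$ are $(1,1)$-smooth and $m_q(\bar\pi_0)\le n$. By rescaling $x$, it suffices to show that each $\cB''_n$ is nowhere dense. Fix $n$ and $r$. In this proof, constants may depend on $d$, $n$ and $r$.

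For large $M$, take
\[
f(y)=2\sum_{i=1}^{d-1}\sum_{j=0}^{M-1}(y_i-j\Delta)_+,\qquad\Lambda=2dM,\qquad\beta=M^{-2},\qquad\tau=\beta\Delta .
\]
This is a profile, with $y^j$ and $p^j$ as in \eqref{eq:comb}, and $\beta\Lambda\to0$ as $M\to\infty$. By \eqref{eq:vol}, $|E|\ge cM^{-4d-1}$.

Suppose that $\Omega\in\cB''_n$ is $(f,\beta,\tau)$-creased. Apply Lemma~\ref{lem:good} with $\delta=M^{-4d-2}$ and $R=n\delta^{-1/q}$. It gives $\norm{\nabla^2T_i}\le L:=C\log M$ for all $i$, within distance $3$ of $\cG$. For large $M$ we have $2\delta|\Omega|<|E|$. So for each point $y$ of the grid $\Delta\{0,\dots,M-1\}^{d-1}$ there is $x^y\in\cG$ with
\[
T(x^y)\in(y,\beta f(y))+E .
\]
Each $e_i$ with $i<d$ is a subgradient of $f$, so offsets satisfy $\norm{\xi'}_\infty\le\tau$. The points $T(x^y)$ are therefore at least $\Delta/2$ apart.

At a grid point $y$, the set $\partial f(y)$ is a cube of side $2$. Let $p$ be its center. For $i<d$, put $u^\pm=(\beta(p\pm e_i),-1)$. By \eqref{eq:slack}, the functions
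\[
s^\pm(x)=6\beta^2\Delta-\inner{u^\pm}{T(x)-T(x^y)}
\]
are nonnegative. Their Hessians have norm at most $CL$ within distance $3$ of $x^y$. Take a step of length $\beta\sqrt\Delta$ from $x^y$ against the gradient. Taylor's formula and nonnegativity give $\norm{\nabla s^\pm(x^y)}\le CL\beta\sqrt\Delta$. Subtracting the two gradients gives $\norm{\nabla T_i(x^y)}\le CL\sqrt\Delta$ for $i<d$. Since $\beta\Lambda\le1$, the bound on $\nabla s^+$ then gives the same estimate for $i=d$.

Consequently, for a small constant $c$, the map $T$ sends $B(x^y,c\sqrt\Delta/L)$ into $B(T(x^y),\Delta/5)$. These $M^{d-1}$ dual balls are thus disjoint, and they lie in $B(0,R+1)$. Comparing volumes gives
\[
M^{1/2-1/d}\le C\,M^{(4d+2)/(30d)}\log M .
\]
For $d\ge3$, the exponent on the left is at least $1/6$, and the exponent on the right is at most $7/45<1/6$. So the inequality fails for large $M$, and Lemma~\ref{lem:baire} completes the proof.
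\end{proof}

\section{MSVGD on Every Convex Body}

\begin{proof}[\textbf{Proof of \eqref{eq:descent} and \eqref{eq:finite}}]
The computation follows \cite{korba,banerjee}, with Theorem~\ref{thm:exist} supplying the global bounds. Write $L=L_F\ge2$. By \eqref{eq:A} and Assumption~\ref{asp:kernel}, we have $|\bar k|\le1$, $\|\nabla\bar k\|\le1$ and $\|\nabla^2\bar k\|\le2$. So both partial Jacobians of $\phi$ in \eqref{eq:g} have norm at most $3L$. The reproducing property gives
\begin{equation}\label{eq:rkhs}
\norm{g_\mu(x)}^2\le I(\mu),\qquad\norm{Jg_\mu(x)}_{HS}^2\le2I(\mu),\qquad
\int\big(\inner{\nabla V}{g_\mu}-\dv g_\mu\big)\,d\bar\mu=I(\mu).
\end{equation}

Write \eqref{eq:alg} as $X\mapsto X-\gamma U(X)$, where $X=(x^1,\dots,x^N)$, and let $\hat\mu$ be the corresponding empirical measure on $\Omega$. Then
\begin{equation}\label{eq:JU}
JU=\operatorname{diag}\big(Jg_{\hat\mu}(x^i)\big)_i+\frac1N\big(J_{x'}\phi(x^i,x^j)\big)_{i,j}.
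\end{equation}
Each summand has operator norm at most $3L$. The second has trace at most $3dL$ and squared Hilbert--Schmidt norm at most $9dL^2$. Thus $\norm{\gamma JU}\le1/2$, so the update is a diffeomorphism of $\R^{dN}$. Moreover,
\[
\norm{JU}_{HS}^2\le4NI(\hat\mu)+18dL^2 .
\]
For a matrix with $\norm{B}\le1/2$, the power series of the logarithm gives $-\log\det(\Id-B)\le\tr B+\norm{B}_{HS}^2$.

Let $\mathcal K_n$ be the relative entropy of the joint law at step $n$ with respect to $\bar\pi^{\otimes N}$. A change of variables, $L$-smoothness of $V$ and \eqref{eq:rkhs} give
\begin{align}
\mathcal K_{n+1}-\mathcal K_n
&=\EE\Big[\sum_i\big(V(x^i_{n+1})-V(x^i_n)\big)-\log\det(\Id-\gamma JU)\Big]\notag\\
&\le\big(-\gamma+\gamma^2(L/2+4)\big)N\,\EE I(\hat\mu_n)+3\gamma dL+18\gamma^2dL^2\notag\\
&\le-\frac\gamma2N\,\EE I(\hat\mu_n)+5\gamma dL .\label{eq:joint}
\end{align}
Summing this, with $\mathcal K_0=NK_0$ and $\mathcal K_n\ge0$, proves \eqref{eq:finite}. For the map $\mathrm{id}-\gamma g_{\mu_n}$ on $\R^d$, the second summand in \eqref{eq:JU} is absent, and the same computation proves \eqref{eq:descent}.
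\end{proof}

\begin{proof}[\textbf{Proof of \eqref{eq:W1}}]
Here constants may depend on $d,r_0,D,F_1,F_2,K_0$ and $k$. Normalize $F$ so that $F(0)=0$. Write $\Omega_\delta=(1-\delta)\Omega$, and let $0<\delta\le1/6$. We claim that there is a constant $b>0$ such that every probability measure $\mu$ on $\Omega^\circ$ satisfies
\begin{equation}\label{eq:modulus}
W_1(\mu,\pi)\le C\mathcal E,\qquad\mathcal E=\delta+\delta^{-b}\sqrt{I(\mu)}+\mu(\Omega\setminus\Omega_{3\delta}).
\end{equation}

Each point of $\Omega_\delta$ is the center of a ball of radius $r_0\delta$ inside $\Omega$. So $\norm{\nabla\Psi}\le S/(r_0\delta)$ on $\Omega_\delta$. The first inequality in \eqref{eq:A} then gives $A\circ\nabla\Psi\succeq c\delta^{d+2}\Id$ on $\Omega_\delta$. By the other bounds in \eqref{eq:A} and the chain rule, the $C^2$ norm of $\nabla^2\Psi=A^{-1}\circ\nabla\Psi$ on $\Omega_\delta$ is at most a constant times a fixed power of $1/\delta$.

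Let $\zeta$ be a standard mollifier supported in $B(0,r_0\delta)$. For $a\in\Omega_{2\delta}$ and $i\le d$, put
\[
u(a)=\int\zeta(\theta-a)e^{F(\theta)}\,d\mu(\theta),\qquad
h(\theta)=e^{F(\theta)}\zeta(\theta-a)\nabla^2\Psi(\theta)e_i .
\]
The field $h$ is supported in $\Omega_\delta$, and $\norm{h}_{C^2}\le C\delta^{-b_0}$ for some $b_0=b_0(d)$. By \eqref{eq:stein}, $\partial_iu(a)=-\int\cM h\,d\mu$.

Let $h_t$ be the mollification of $h$ at scale $t=\delta^{b_0+1}$. Then $\norm{h-h_t}_{C^1}\le C\delta$ and $\norm{h_t}_{\cH}\le C\delta^{-b_0}t^{-s}$. The operator $\cM$ has bounded coefficients, by Theorem~\ref{thm:exist}. With $b=b_0+s(b_0+1)$, we obtain
\[
\norm{\nabla u}\le C\big(\delta+\delta^{-b}\sqrt{I(\mu)}\big)\quad\text{on }\Omega_{2\delta}.
\]
Hence $|u-u(0)|\le C\mathcal E$ on this convex set.

Let $\varphi$ be $1$-Lipschitz with $|\varphi|\le1+D$. For $\theta\in\Omega_{3\delta}$, the support of $\zeta(\theta-\cdot)$ lies in $\Omega_{2\delta}$. So Fubini's theorem gives
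\[
\int\varphi\,d\mu=\int_{\Omega_{2\delta}}\varphi e^{-F}u\,da+\cO(\mathcal E)
=u(0)\int_{\Omega_{2\delta}}\varphi e^{-F}\,da+\cO(\mathcal E).
\]
Taking $\varphi=1$ shows that $u(0)\int_{\Omega_{2\delta}}e^{-F}=1+\cO(\mathcal E)$. So $\mu$ is within $C\mathcal E$, in $W_1$, of $\pi$ conditioned on $\Omega_{2\delta}$. Since $\pi(\Omega\setminus\Omega_{3\delta})\le C\delta$, this proves \eqref{eq:modulus}.

For $l\le N$, \eqref{eq:joint} gives $\mathcal K_l\le N(K_0+d)$. The particles are exchangeable, and relative entropy with respect to a product measure is superadditive. So the one-particle law $\EE\hat\mu_l$ satisfies $\KL(\EE\hat\mu_l\mid\pi)\le K_0+d$. We use the entropy inequality $\nu(B)\log(1/\pi(B))\le\KL(\nu\mid\pi)+\log2$, which holds for every probability measure $\nu$ and every event $B$ with $\pi(B)>0$. It gives
\[
\EE\hat\mu_l(\Omega\setminus\Omega_{3\delta})\le\frac{C}{\log(1/\delta)} .
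\]
Now average \eqref{eq:modulus} over $l<N$ and take expectations. By the Cauchy--Schwarz inequality and \eqref{eq:finite} with $n=N$,
\[
\frac1N\sum_{l<N}\EE W_1(\hat\mu_l,\pi)\le C\Big(\delta+\delta^{-b}N^{-1/2}+\frac1{\log(1/\delta)}\Big).
\]
The choice $\delta=N^{-1/(4b)}/6$ proves \eqref{eq:W1}.
\end{proof}

\end{document}
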